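# The Effect of Rewiring on Open Consensus Over Graphs Sampled from Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the renewal of edges affects linear consensus in an open system of fixed size. Uniformly chosen agents are replaced at regular intervals, and every topology has the law of a graph sampled from a graphon. First, we prove that a frozen graph gives the largest steady-state disagreement, and that resampling more edges never increases it. The assumption of independent topologies is therefore optimistic among resampling rules, but by a factor of at most $1+4\gamma$, where $\gamma$ is the mean lifetime of an agent. Then, for piecewise Lipschitz graphons and fixed $\gamma$, we give a necessary and sufficient condition for the frozen, locally rewired and independently resampled systems to be equivalent as the number of agents grows. Finally, for the same class, we show that the largest asymptotic ratio between the frozen and independent systems is $(0.899\ldots+o(1))\gamma$ as $\gamma\to\infty$. The constant comes from the critical Erdős–Rényi graph.

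## I. Introduction

In an open multi-agent system, agents are replaced on the time scale of the dynamics, so consensus is never reached. Performance is then measured by a descriptor such as the disagreement, whose expectation is known exactly for all-to-all gossip [1], [2]. Vizuete and Hendrickx [3] introduced nontrivial topologies by sampling them from a graphon [4], [5], and bounded the disagreement through the second Laplacian eigenvalue. In their model, the entire graph is sampled again at each replacement. They mention the alternative of renewing only the edges of the replaced agent, and set it aside because the topologies become dependent.

This raises a question about the model itself. *If every snapshot of the network has the same law, does the rewiring rule change the disagreement, in which direction, and by how much?*

The closest results concern closed systems with additive noise. For independent symmetric updates, the mean square error is expressed through a resolvent in [6]. Cen, Srivastava and Leonard [7] treat Markov switching. For two connected topologies and isotropic noise, they show that switching does not increase the error. In our setting there are exponentially many topologies, they may be disconnected, and the switching is coupled to the perturbation, since the agent that loses its state also loses its edges.

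In this work, we answer the question for a fixed number of agents and deterministic latent variables. Theorem 1 orders the rules. Its proof applies the variational idea behind the Peskun ordering of Markov chains [8], [9] to the second moments of the system. Theorem 2 bounds the effect of the rule for every graphon and size. For piecewise Lipschitz graphons and large systems, Theorem 3 determines exactly when the effect vanishes, and Theorem 4 finds its worst case for long lifetimes. The last proof uses the branching process description of sparse graphs [10]. A different extremal problem for such graphs is solved in [11].

## II. Problem formulation

### A. Model and descriptor

Fix $n\ge3$ and $\gamma>0$, and let $h=\gamma/n$. Between replacements, the states follow
$$\dot x(t)=-L(t)x(t),$$
where $L(t)$ is the Laplacian of an undirected graph on $\{1,\dots,n\}$. Every $h$ units of time, a uniformly chosen agent is replaced, so the mean lifetime is $\gamma$. The newcomer inherits the label of that agent and receives an independent state with mean zero and variance $\sigma^2$. By scaling, we take $\sigma^2=1$. The initial state has finite second moments.

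The disagreement and its steady-state value are
$$V(t)=\frac1n\sum_i\big(x_i(t)-\bar x(t)\big)^2,\qquad J=\limsup_{t\to\infty}\mathbb E[V(t)],$$
where $\bar x$ is the average state.

### B. Sampling and rewiring

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. In the sampled graph $G$, each pair $e=\{i,j\}$ of distinct vertices is an edge independently, with probability $p_e=p_{ij}=W(i/n,j/n)$. We set $p_{ii}=0$ and denote the law of $G$ by $\pi$.

We write $a_{ij}$ for the edge indicators and $d_i$ for the degrees, and let $\bar d_i=\mathbb E d_i$. The eigenvalues of $\bar L=\mathbb EL$ are $0=\bar\lambda_1\le\dots\le\bar\lambda_n$. With $b_e=\mathbf e_i-\mathbf e_j$, we have $L=\sum_e a_eb_eb_e^T$.

**Definition 1 (Rewiring rule).** A *rule* is a family of Markov kernels $K_1,\dots,K_n$ on graphs, each preserving $\pi$. The initial graph has law $\pi$. When agent $i$ is replaced, the next graph is drawn from $K_i(G,\cdot)$, independently of the states.

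A *resampling rule* draws a set $F_i$ of pairs, from a law that depends only on $i$, and samples these pairs again. It is *frozen* if $F_i$ is empty, *local* if $F_i$ consists of the pairs containing $i$, and *global* if $F_i$ contains all pairs.

We use the subscripts fr, loc and gl for these three rules. The global rule is the model of [3].

### C. Second moments

Let $\mathcal H$ be the space of $n\times n$ matrix-valued functions of $G$, with $\langle X,Z\rangle=\mathbb E\operatorname{tr}(X^TZ)$. The subscript $F$ denotes the Frobenius product or norm, without expectation. The kernels act entrywise, as contractions on $\mathcal H$.

Define $\mathcal LX=LX+XL$ and $\mathcal E=e^{-h\mathcal L}$, so that $\mathcal EX=e^{-hL}Xe^{-hL}$ and $0\preceq h\mathcal L\preceq2\gamma$. Let $\mathcal Q_i$ set row and column $i$ to zero. Then $\mathcal N=n-\sum_i\mathcal Q_i$ multiplies diagonal entries by 1 and the other entries by 2. To each rule we associate
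$$\mathcal A=n\mathcal E^{-1}-\sum_iK_i^*\mathcal Q_i=n(\mathcal E^{-1}-1)+\mathcal N+\sum_i(1-K_i^*)\mathcal Q_i.\tag{1}$$
The last sum has a nonnegative quadratic form, because $K_i^*$ is a contraction commuting with the projection $\mathcal Q_i$. Hence $\langle X,\mathcal AX\rangle\ge\langle X,(\mathcal N+\gamma\mathcal L)X\rangle$, and $\mathcal A$ is invertible.

**Proposition 1.** *For any rule, let $Y=\mathcal A^{-1}I$, $T=\langle I,Y\rangle$ and $P=\mathcal E^{-1}Y$. Then $P$ is the limit of $\mathbb E[xx^T\mid G]$ just after a replacement, and*
$$nJ=\frac12+\Big(1-\frac3{2n}\Big)T=\frac{2n-3}{2n-2}\Big(\mathbb E\operatorname{tr}P-\frac{n-2}{2n-3}\Big).\tag{2}$$

*Proof.* Let $P_k$ be this conditional moment after replacement $k$. Since each $K_i$ preserves $\pi$, the new graph is independent of the replaced label. Given both, the previous graph has kernel $K_i^*$. Thus
$$P_{k+1}=\mathcal R\mathcal EP_k+\frac In,\qquad\mathcal R=\frac1n\sum_iK_i^*\mathcal Q_i.\tag{3}$$
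By Cauchy–Schwarz,
$$|\langle X,\mathcal RZ\rangle|\le\frac1n\sum_i\|\mathcal Q_iX\|\,\|\mathcal Q_iZ\|\le\Big(1-\frac1n\Big)\|X\|\,\|Z\|.$$
So $P_k$ converges, and its limit satisfies $\mathcal A\mathcal EP=I$.

Put $s=\mathbb E[\mathbf 1^TP\mathbf 1]=\mathbb E[\mathbf 1^TY\mathbf 1]$. Taking expectations in (3) gives, as in [2],
$$\mathbb E\operatorname{tr}P=(1-1/n)T+1,\qquad s=(1-2/n)s+T/n+1.$$
Since $V$ is nonincreasing between replacements, $nJ=\mathbb E\operatorname{tr}P-s/n$. This yields (2). ∎

We will repeatedly use the Cauchy–Schwarz inequality in the form
$$\langle X,\mathcal C^{-1}X\rangle\ge\langle X,Z\rangle^2/\langle Z,\mathcal CZ\rangle,\tag{4}$$
where $\mathcal C$ is self-adjoint and positive definite.

## III. Replacements with rewiring

### A. Ordering of the rules

**Theorem 1.** *For every graphon, $n\ge3$ and $\gamma>0$, every rule satisfies $J\le J_{\rm fr}$. If two resampling rules can be coupled so that $F_i\subseteq F_i'$ for each $i$, then $J'\le J$. In particular,*
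$$J_{\rm gl}\le J_{\rm loc}\le J_{\rm fr}.$$

*Proof.* Consider two rules, and suppose that $\mathcal A_1$ is self-adjoint. Expanding and using $\mathcal A_1Y_1=\mathcal A_2Y_2=I$ gives
$$T_1-T_2=\langle Y_1-Y_2,\mathcal A_1(Y_1-Y_2)\rangle+\langle Y_2,(\mathcal A_2-\mathcal A_1)Y_2\rangle.\tag{5}$$
If the first rule is frozen, both terms are nonnegative by (1).

Averaging over the pairs in a set $F$ is an orthogonal projection, which decreases when $F$ grows. The kernel of a resampling rule is a mixture of these projections. Therefore $K_i'\preceq K_i$ and $\mathcal A'\succeq\mathcal A$, and (5) applies again. We conclude with (2). ∎

The first statement requires neither reversibility nor connectivity. It also allows the kernel to depend on the replaced agent.

### B. A bound for all graphons

**Theorem 2.** *For every graphon, $n\ge3$, $\gamma>0$ and every rule,*
$$J\le J_{\rm fr}\le(1+4\gamma)J_{\rm gl}.$$

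We first prepare some identities, which are also used in Section IV. Let $\mathcal R_0=1-\mathcal N/n$ and
$$\mathcal B=(n-1)(\mathcal R_0^{-1}-\mathcal E)=\mathcal M+(n-1)(1-\mathcal E).$$
Here $\mathcal M$ multiplies diagonal entries by 1 and the other entries by $2(n-1)/(n-2)$. A bar over an operator denotes its expectation over $G$. By (3), $P_{\rm gl}$ is deterministic and
$$\mathcal BP_{\rm fr}=I,\qquad\bar{\mathcal B}P_{\rm gl}=I.\tag{6}$$
Iterating (3) from $P_0=I$ shows that $0\preceq P_{\rm fr},P_{\rm gl}\preceq I$.

Given a pair $e$, the superscripts $+$ and $-$ mean that $e$ is inserted into or deleted from $G$. We set $D_ef=f^+-f^-$. Order the pairs, and let $G^e$ agree with $G$ on the pairs before $e$ and be sampled independently on the others. Revealing the pairs in order gives the standard martingale identity
$$\mathbb E\langle f-\mathbb Ef,\,f'\rangle_F=\sum_ep_e(1-p_e)\,\mathbb E\langle D_ef(G),D_ef'(G^e)\rangle_F\tag{7}$$
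for any $f,f'\in\mathcal H$. For $f=f'$, it implies the Efron–Stein inequality.

**Lemma 1.** *Let $X\in\mathcal H$ take symmetric values, and define*
$$\varepsilon_e=\frac1h\int_0^h\|(e^{-s\mathcal L^+}X^+)b_e\|^2\,ds.$$
*Then*
$$(D_e\mathcal E)X^+=-\int_0^h(u_sv_s^T+v_su_s^T)\,ds,\tag{8}$$
*where $u_s=e^{-(h-s)L^-}b_e$ and $\int_0^h\|v_s\|^2ds\le h\varepsilon_e$. In particular, $\|(D_e\mathcal E)X^+\|_F^2\le8h^2\varepsilon_e$. Moreover,*
$$\sum_ep_e\,\mathbb E\varepsilon_e\le\frac1{2h}\langle X,(1-\mathcal E)X\rangle.\tag{9}$$

*Proof.* Duhamel's formula gives (8), with $v_s=e^{-(h-s)L^-}(e^{-s\mathcal L^+}X^+)b_e$. The norm bound follows from $\|u_s\|^2\le2$.

Let $X_s=e^{-s\mathcal L}X$. Since $p_e\mathbb Ef^+=\mathbb E[a_ef]$, the left side of (9) equals
$$\frac1{2h}\int_0^h\langle X_s,\mathcal LX_s\rangle\,ds=\frac1{4h}\langle X,(1-\mathcal E^2)X\rangle.$$
Finally, $1-\mathcal E^2\preceq2(1-\mathcal E)$. ∎

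*Proof of Theorem 2.* Let
$$\Delta=\mathbb E\operatorname{tr}P_{\rm fr}-\operatorname{tr}P_{\rm gl},\qquad U=I-\mathcal BP_{\rm gl}=(n-1)(\mathcal E-\bar{\mathcal E})P_{\rm gl}.$$
Then $\mathbb EU=0$ and $P_{\rm fr}-P_{\rm gl}=\mathcal B^{-1}U$, so
$$\Delta=\langle P_{\rm fr},U\rangle=\langle U,\mathcal B^{-1}U\rangle\le\|U\|^2.\tag{10}$$
The Efron–Stein inequality, Lemma 1 and (6) give
$$\|U\|^2\le4h(n-1)^2\langle P_{\rm gl},(1-\mathcal E)P_{\rm gl}\rangle\le4\gamma\big(\operatorname{tr}P_{\rm gl}-\langle P_{\rm gl},\mathcal MP_{\rm gl}\rangle\big).$$
Since $\mathcal E$ fixes $\mathbf{11}^T$, (6) also gives $\langle\mathbf{11}^T,\mathcal MP_{\rm gl}\rangle=n$. By Cauchy–Schwarz,
$$\langle P_{\rm gl},\mathcal MP_{\rm gl}\rangle\ge\frac{n^2}{\langle\mathbf{11}^T,\mathcal M\mathbf{11}^T\rangle}=\frac{n-2}{2n-3}.$$
The second expression in (2) now yields $J_{\rm fr}-J_{\rm gl}\le4\gamma J_{\rm gl}$. ∎

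Consequently, the bound of [3, Theorem 1] extends to every rule after multiplication by $1+4\gamma$. When $\gamma\to0$, the rule becomes irrelevant, uniformly in the graphon and the size. When $\gamma\to\infty$, linear growth of the factor cannot be avoided, even for the local rule, as Theorem 4 will show.

## IV. Impact of the graphon structure

A graphon is *piecewise Lipschitz* [5] if $[0,1]$ has a finite partition into intervals of positive length such that $W$ is Lipschitz on each product of two of them. We only need one property of this class, and we allow the graphon to depend on $n$.

**Definition 2 (Diffuse sequence).** A sequence $(W_n)$ is *diffuse* if, for every $M$, the largest $p_{ij}$ with $\bar d_i\le M$ tends to zero as $n\to\infty$. An empty maximum is zero.

A fixed piecewise Lipschitz graphon is diffuse. Indeed, if $p_{ij}\ge\eta$, then $W(i/n,\cdot)\ge\eta/2$ on an interval whose length is bounded below in terms of $\eta$ and $W$. Thus $\bar d_i$ is of order $n$. Any sequence with $\sup W_n\to0$ is also diffuse.

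We write
$$H=\sum_i\frac1{1+\bar d_i}\ge1,\qquad\Lambda_M=\{i:\bar d_i\le M\},\qquad\Sigma_M=\sum_{i\in\Lambda_M}\bar d_i.$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$.

### A. When the rule matters

**Theorem 3.** *Fix $\gamma>0$ and a diffuse sequence. As $n\to\infty$, the following statements are equivalent:*

1. $J_{\rm loc}/J_{\rm gl}\to1$;
2. $J_{\rm fr}/J_{\rm loc}\to1$;
3. $J_{\rm fr}/J_{\rm gl}\to1$;
4. $H^{-1}\sum_i\bar d_ie^{-\bar d_i}\to0$.

The proof rests on the order of magnitude of $J$ and on upper and lower bounds for the gaps. For $g>0$, let $R_g=(I+gL)^{-1}$ and $\bar R_g=(I+g\bar L)^{-1}$.

**Lemma 2.** *There is a constant $C_g$, depending only on $g$, such that*
$$(R_g)_{ii}\le\frac{C_g}{1+d_i},\qquad(\bar R_g)_{ii}\le\mathbb E(R_g)_{ii}\le\frac{C_g}{1+\bar d_i}.\tag{11}$$
*Furthermore,*
$$nJ_{\rm gl}\ge\frac12\sum_{k\ge2}\frac1{1+\gamma\bar\lambda_k}\ge\frac{(1-1/n)^2}2\sum_i\frac1{1+\gamma\bar d_i}.\tag{12}$$
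*Hence $cH\le nJ\le CH$ for every resampling rule.*

*Proof.* The first bound is classical. Keeping only the edges at $i$ gives
$$\frac1{(R_g)_{ii}}=\min_{z_i=1}z^T(I+gL)z\ge1+\frac{g}{1+g}\,d_i.$$
The rest of (11) follows from convexity of the matrix inverse and from
$$\mathbb E\frac1{1+d_i}=\int_0^1\mathbb Eu^{d_i}du\le\int_0^1e^{-\bar d_i(1-u)}du\le\frac2{1+\bar d_i}.$$

Let $\theta=1-2/n$. For $X\succeq0$, we have $\mathcal R_0X\succeq\theta X$. Thus (3) implies $P_{\rm gl}\succeq n^{-1}\sum_{k\ge0}\theta^k\bar{\mathcal E}^kI$. Put $\Pi=I-\mathbf{11}^T/n$. Since $\bar{\mathcal E}$ fixes $\mathbf{11}^T$ and $n(1-\theta\bar{\mathcal E})\preceq2+\gamma\bar{\mathcal L}$, we obtain
$$nJ_{\rm gl}=\langle\Pi,P_{\rm gl}\rangle\ge\langle\Pi,(2+\gamma\bar{\mathcal L})^{-1}\Pi\rangle=\tfrac12\operatorname{tr}(\Pi\bar R_\gamma\Pi).$$
This is the first inequality in (12). The second follows by applying (4) to each vector $\Pi\mathbf e_i$.

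Finally, $\mathcal A_{\rm fr}\succeq1+\gamma\mathcal L$ gives $T_{\rm fr}\le\mathbb E\operatorname{tr}R_{2\gamma}\le CH$. The last claim follows from (2) and Theorem 1. ∎

We also need an elementary fact. On any time-varying graph, the solution of $\dot z=-L(t)z$ with $z(0)=\mathbf e_i$ is a probability vector. Each coordinate has derivative at most 1, so
$$z_j(t)\le t\qquad(j\ne i).\tag{13}$$

**Proposition 2.** *For every graphon, $n\ge3$ and $M>0$,*
$$n(J_{\rm fr}-J_{\rm gl})\le C\,(H/M+\Sigma_M).$$

*Proof.* By (2), it suffices to bound $\Delta$. From (6),
$$D_eP_{\rm fr}=(n-1)(\mathcal B^-)^{-1}(D_e\mathcal E)P_{\rm fr}^+.$$
Thus (7) and (10) give
$$\Delta=(n-1)^2\sum_ep_e(1-p_e)\,\mathbb E\big\langle(D_e\mathcal E)P_{\rm fr}^+,\ (\mathcal B^-)^{-1}(D_e\mathcal E)(G^e)P_{\rm gl}\big\rangle_F.\tag{14}$$
Since $h\mathcal L\preceq2\gamma$, every graph satisfies
$$\mathcal B\succeq c(1+\mathcal L).\tag{15}$$
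Consequently, $\langle uv^T,(\mathcal B^-)^{-1}uv^T\rangle_F\le C\,(u^TR_1^-u)\|v\|^2$, and the same bound holds for $vu^T$.

Let $e=\{i,j\}$, and set $r_e=(1+d_i)^{-1}+(1+d_j)^{-1}$, using the degrees in $G$. For any graph Laplacian $L'$ and any $s\le h$, (13) gives $e^{-sL'}\mathbf e_i=\alpha\mathbf e_i+w$, with $0\le\alpha\le1$ and $\|w\|^2\le h$. Therefore $u=e^{-sL'}b_e$ satisfies
$$u^TR_1^-u\le4\big((R_1^-)_{ii}+(R_1^-)_{jj}+2h\big)\le Cr_e.$$
Here we used (11), $1+d_i^-\ge(1+d_i)/2$ and $h\le\gamma/(1+d_i)$.

Apply (8) to both factors in (14), and then Cauchy–Schwarz. This yields
$$\Delta\le C\sum_ep_e\,\mathbb E[r_e(\varepsilon_e+\varepsilon_e')],$$
where $\varepsilon_e$ corresponds to $(G,P_{\rm fr})$ and $\varepsilon'_e$ to $(G^e,P_{\rm gl})$. Both are at most 2. By (9), (6) and Lemma 2,
$$\sum_ep_e\,\mathbb E(\varepsilon_e+\varepsilon_e')\le\frac{\mathbb E\operatorname{tr}P_{\rm fr}+\operatorname{tr}P_{\rm gl}}{2h(n-1)}\le CH.$$

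Call $i$ bad if $i\in\Lambda_M$ or $d_i\le\bar d_i/2$. Pairs with no bad endpoint have $r_e\le4/M$, and contribute at most $CH/M$. By Chernoff's bound, the other pairs contribute at most a constant times
$$\sum_i\bar d_i\Pr[i\text{ is bad}]\le\Sigma_M+\sum_{i\notin\Lambda_M}\bar d_ie^{-\bar d_i/8}\le\Sigma_M+CH/M.\qquad∎$$

**Proposition 3.** *Given $\gamma$ and $M$, there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $p_{ij}\le1/2$ for all $i\in\Lambda_M$ and all $j$, then*
$$n(J_{\rm fr}-J_{\rm loc})\ge c\Sigma_M,\qquad n(J_{\rm loc}-J_{\rm gl})\ge c\Sigma_M.$$

*Proof.* Constants may now depend on $M$, and we may assume $\Sigma_M>0$. Let $\iota_i$ be the indicator that $i$ is isolated, and let $q_i=\mathbb E\iota_i$. For $i\in\Lambda_M$, we have $e^{-2M}\le q_i\le e^{-\bar d_i}$. Hence $q_i(1-q_i)\ge c\bar d_i$.

*Step 1: an edge lowers the variance of its endpoints.* For large $n$, choose an integer $m$ with $\tau=mh\in[1/4,1/2]$. By (3),
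$$I-P_{\rm gl}\succeq\theta(I-\bar{\mathcal E}I)+\theta\bar{\mathcal E}(I-P_{\rm gl}).$$
Iterating gives $I-P_{\rm gl}\succeq\theta^m(I-\bar{\mathcal E}^mI)$, and $\theta^m\ge c$.

We have $(\bar{\mathcal E}^mI)_{ii}=\mathbb E\|z(\tau)\|^2$, where $z$ starts at $\mathbf e_i$ and runs through $m$ independent graphs. By (13), $\dot z_i\le-d_i(t)(z_i-\tau)$ on $[0,\tau]$. Therefore
$$\|z(\tau)\|^2\le\max_jz_j(\tau)\le\tau+(1-\tau)e^{-\int_0^\tau d_i(t)dt}\le1-\frac14\int_0^\tau(1-\iota_i(t))\,dt.$$
Taking expectations yields
$$1-(P_{\rm gl})_{ii}\ge c(1-q_i).\tag{16}$$
This argument applies to any edge probabilities. Applied to the law concentrated on one graph, it gives $1-(P_{\rm fr})_{ii}\ge c$ whenever $d_i\ge1$.

*Step 2: frozen versus local.* By (3), $(P_{\rm fr})_{ii}=(1-1/n)(Y_{\rm fr})_{ii}+1/n$. So $(Y_{\rm fr})_{ii}$ equals 1 if $i$ is isolated, and is at most $1-c$ otherwise. Its variance is thus at least $cq_i(1-q_i)$.

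For the local rule, the $K_j$ with $j\ne i$ are commuting projections whose product is $\mathbb E$. Hence $\sum_{j\ne i}\|(1-K_j)f\|^2\ge\operatorname{Var}f$. From (1) and (5),
$$T_{\rm fr}-T_{\rm loc}\ge\|Y_{\rm fr}-Y_{\rm loc}\|^2+\sum_i\operatorname{Var}(Y_{\rm loc})_{ii}\ge\frac12\sum_i\operatorname{Var}(Y_{\rm fr})_{ii}\ge c\Sigma_M.$$

*Step 3: local versus global.* The $K_j$ still denote the local kernels. Let $Z$ be diagonal, with entries $\xi_i=\iota_i-q_i$ on $\Lambda_M$ and zero elsewhere. By (5) and (4),
$$T_{\rm loc}-T_{\rm gl}\ge\frac{\langle Z,I-\mathcal A_{\rm loc}Y_{\rm gl}\rangle^2}{\langle Z,\mathcal A_{\rm loc}Z\rangle}.\tag{17}$$
Write $y_i=(Y_{\rm gl})_{ii}$. Since $\mathcal E^{-1}Y_{\rm gl}$ is deterministic and $Z$ is centered,
$$\langle Z,I-\mathcal A_{\rm loc}Y_{\rm gl}\rangle=\sum_{i\in\Lambda_M}\Big((n-1)\mathbb E[\xi_iy_i]-\sum_{j\ne i}\mathbb E[y_i(1-K_j)\xi_i]\Big).$$
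When $i$ is isolated, $y_i=(P_{\rm gl})_{ii}$. With (3) and (16), this gives
$$(n-1)\mathbb E[\xi_iy_i]=(n-1)q_i\big((P_{\rm gl})_{ii}-\mathbb Ey_i\big)=q_i\big(1-(P_{\rm gl})_{ii}\big)\ge c\bar d_i.$$
Moreover,
$$(1-K_j)\xi_i=(p_{ij}-a_{ij})\prod_{l\ne i,j}(1-a_{il}),\tag{18}$$
and $|D_{\{i,j\}}y_i|\le4h$ by Lemma 1. The sum over $j$ is therefore at most $4h\bar d_i$ in absolute value. For large $n$, the numerator in (17) is at least $c\Sigma_M^2$.

For the denominator, use (1) and $n(\mathcal E^{-1}-1)\preceq\gamma e^{2\gamma}\mathcal L$. We have
$$\langle Z,\mathcal LZ\rangle=2\sum_{i\in\Lambda_M}\mathbb E[d_i\xi_i^2]\le2\Sigma_M,\qquad\langle Z,\mathcal NZ\rangle\le\Sigma_M.$$
By (18), the last term of (1) contributes at most $\Sigma_M$. Thus (17) is at least $c\Sigma_M$, and (2) completes the proof. ∎

*Proof of Theorem 3.* Statement 4 is equivalent to $\Sigma_M=o(H)$ for every fixed $M$. This follows from
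$$e^{-M}\Sigma_M\le\sum_i\bar d_ie^{-\bar d_i}\le\Sigma_M+H\sup_{d>M}d(1+d)e^{-d}.$$
Hence 4 implies 3, by Lemma 2 and Proposition 2. Theorem 1 shows that 3 implies both 1 and 2. Each of 1 and 2 implies 4, by Lemma 2 and Proposition 3. ∎

The two gaps therefore vanish together. In the diffuse setting, the local rule cannot be asymptotically equivalent to only one of the other two.

When all expected degrees are positive, Proposition 2 with $M=\frac12\min_i\bar d_i$ gives
$$J_{\rm fr}/J_{\rm gl}\le1+C/\min_i\bar d_i.$$
For a piecewise Lipschitz graphon whose degree function $\int_0^1W(x,y)dy$ is bounded away from zero, this is $1+O(1/n)$. No assumption on the spectral gap is needed.

The graphons $W(x,y)=(xy)^a$ with $a\ge1$ show a transition. Here $\bar d_i\asymp n(i/n)^a$.

- If $a=1$, then $H\asymp\log n$ and $\sum_i\bar d_ie^{-\bar d_i}=O(1)$. The three rules are asymptotically equivalent.
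- If $a>1$, then $H$ and $\Sigma_1$ both have order $n^{1-1/a}$. Both $J_{\rm loc}/J_{\rm gl}$ and $J_{\rm fr}/J_{\rm loc}$ stay bounded away from 1.

### B. The worst case

Define
$$\kappa=\sum_{k\ge1}\frac{k^{k-1}e^{-k}}{(2k-1)\,k!}=0.4495\ldots$$

**Theorem 4.** *For every $\delta>0$ there is $\gamma_0$ such that, for all $\gamma\ge\gamma_0$ and every diffuse sequence,*
$$\limsup_{n\to\infty}J_{\rm fr}/J_{\rm gl}\le(2\kappa+\delta)\gamma.$$
*Conversely, for every $\gamma>0$, the sequence $W_n\equiv1/n$ satisfies*
$$\limsup_{n\to\infty}\frac{J_{\rm fr}}{J_{\rm gl}}\ge\kappa(1+2\gamma),\qquad\limsup_{n\to\infty}\frac{J_{\rm loc}}{J_{\rm gl}}\ge\frac{1+2\gamma}{2e}.\tag{19}$$
*There is also a single Lipschitz graphon that satisfies (19) for every $\gamma>0$.*

For long lifetimes, a frozen component with $k$ vertices contributes about $k/(2k-1)$ to $T_{\rm fr}$. We need two lemmas: one for the small components, and one for the agents of large expected degree.

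For the first, let
$$t_k=\frac1{k!}\sum_{\mathcal T}\sum_\phi\ \prod_{\{a,b\}\in\mathcal T}p_{\phi(a)\phi(b)}\prod_{a=1}^ke^{-\bar d_{\phi(a)}}.$$
Here $\mathcal T$ runs over the trees on $\{1,\dots,k\}$, and $\phi$ runs over all maps from $\{1,\dots,k\}$ to $\{1,\dots,n\}$.

**Lemma 3.** *For any edge probabilities, with $\kappa/0=\infty$,*
$$\sum_{k\ge1}\frac k{2k-1}\,t_k\le\sum_i\min\{1,\kappa/\bar d_i\}.$$

*Proof.* Fix $\zeta\in(0,1)$. Consider the branching process in which an individual of type $i$ has independent Poisson$(p_{ij})$ numbers of children of each type $j$. Let $N_i$ be its total progeny, and put $\psi_i=\mathbb E\zeta^{N_i}$, with $\zeta^\infty=0$. Then
$$\psi_i=\zeta\exp\Big(\sum_jp_{ij}\psi_j-\bar d_i\Big).$$
Also, $\psi_i$ is the generating function of the weighted trees above with a root of type $i$. Marking a vertex or an edge of a tree therefore gives
$$\sum_kk\,t_k\zeta^k=\sum_i\psi_i,\qquad\sum_k(k-1)t_k\zeta^k=\frac12\sum_{i,j}p_{ij}\psi_i\psi_j.$$
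Subtract these identities, and use the equation for $\psi_i$ and $2\psi_i\psi_j\le\psi_i^2+\psi_j^2$:
$$\sum_kt_k\zeta^k=\sum_i\psi_i\Big(1-\bar d_i-\log\frac{\psi_i}\zeta\Big)+\frac12\sum_{i,j}p_{ij}\psi_i\psi_j\le\sum_i\Phi_{\bar d_i}(\psi_i),$$
where $\Phi_d(x)=x(1-d-\log(x/\zeta))+dx^2/2$.

The derivative $\Phi_d'$ is convex, positive near 0 and negative at 1. So $\Phi_d$ is maximized on $(0,1]$ at the unique solution of $x=\zeta e^{d(x-1)}$. This solution is the generating function of the total progeny of the single-type process with mean $d$, for which the inequality above is an equality. By Cayley's formula,
$$\sum_kt_k\zeta^k\le\sum_i\sum_k\frac{k^{k-2}\bar d_i^{\,k-1}e^{-k\bar d_i}}{k!}\zeta^k.$$
Since $\frac k{2k-1}=\frac12+\frac12\int_0^1u^{2k-2}du$, we may replace $\zeta^k$ by $k/(2k-1)$ on both sides. The inner sum is then the expectation of $1/(2N-1)$ for the total progeny $N$ of the single-type process, so it is at most 1. It is also at most $\kappa/\bar d_i$, because $de^{-d}\le e^{-1}$. ∎

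**Lemma 4.** *Given $g,\delta>0$, there is $M$ such that, for every graphon and size,*
$$\sum_{i\notin\Lambda_M}\mathbb E(R_g)_{ii}\le\operatorname{tr}\bar R_g+\delta H.$$

*Proof.* We drop the subscript $g$, and constants depend only on $g$. Let $\chi$ be the coordinate projection onto the complement of $\Lambda_M$. The identities $R-\bar R=-g\bar R(L-\bar L)R$ and $D_eR=-gR^-b_eb_e^TR^+$ give
$$\mathbb E\operatorname{tr}\chi(R-\bar R)=g^2\sum_ep_e(1-p_e)\,\mathbb E\big[(b_e^TR^-b_e)(b_e^TR^+\chi\bar Rb_e)\big].$$
By (11), $\sum_ep_e\mathbb E\|R^+b_e\|^2=\mathbb E\operatorname{tr}(RLR)\le CH$. By Cauchy–Schwarz, it suffices to make
$$\sum_ep_e\,\mathbb E[(b_e^TR^-b_e)^2]\,\|\chi\bar Rb_e\|^2\tag{20}$$
an arbitrarily small multiple of $H$.

Fix $M_0$. If both endpoints of $e$ lie outside $\Lambda_{M_0}$, then (11) and $b_e^TR^-b_e\le2$ bound the expectation in (20) by $C/M_0$. These pairs contribute at most $(C/M_0)\operatorname{tr}(\bar R\bar L\bar R)\le CH/M_0$.

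The other pairs have total weight at most $\Sigma_{M_0}\le M_0(1+M_0)H$. Since $\bar R$ is stochastic and positive definite,
$$\|\chi\bar R\mathbf e_i\|^2\le\max_{j\notin\Lambda_M}\bar R_{ji}\le\max_{j\notin\Lambda_M}\bar R_{jj}^{1/2}\le CM^{-1/2}.$$
These pairs thus contribute at most $CM_0(1+M_0)M^{-1/2}H$. Choose first $M_0$ and then $M$ large. ∎

*Proof of Theorem 4.*

*Upper bound.* Fix $\eta\in(0,1)$, set $g=1/\eta$, and take $M$ from Lemma 4 with error $\eta H$. Choose an integer $k_0\ge(1+M)/\eta$, so that $|\Lambda_M|/k_0\le\eta H$. By Chernoff's bound, there is $M'$, depending only on $\eta$, with
$$\sum_{i\notin\Lambda_{M'}}\Pr[d_i<k_0]\le\eta H.$$

We have $T_{\rm fr}\le\langle I,(\mathcal N+\gamma\mathcal L)^{-1}I\rangle$. For each graph, this quadratic form is a sum of contributions $\omega_S$ of the components $S$, and
$$\omega_S\le\sum_{i\in S}(R_{2\gamma})_{ii}.$$
On a component with $k$ vertices, the kernel of $\mathcal L$ is spanned by $\mathbf 1_S\mathbf 1_S^T$. As $\gamma\to\infty$, it follows that
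$$\omega_S\to\frac{k^2}{k+2k(k-1)}=\frac k{2k-1}.$$
There are finitely many graphs on at most $k_0$ vertices. So, for $\gamma\ge g$ sufficiently large in terms of $\eta$, two bounds hold:

- Every component with $k\le k_0$ vertices has $\omega_S\le(1+\eta)k/(2k-1)$.
- Every vertex of a larger component has $(R_{2\gamma})_{ii}\le2/k_0$. To see this, keep only a tree on $k_0$ vertices containing $i$. This can only increase the entry, which then tends to $1/k_0$.

Since $R_{2\gamma}\preceq R_g$, we obtain
$$T_{\rm fr}\le(1+\eta)\,\mathbb E\sum_{|S|\le k_0}\frac{|S|}{2|S|-1}+\frac{2|\Lambda_M|}{k_0}+\sum_{i\notin\Lambda_M}\mathbb E(R_g)_{ii}.$$
The expected number of components of size at most $k_0$ that are not contained in $\Lambda_{M'}$ is at most $\eta H$. Let $p_*=\max\{p_{ij}:i\in\Lambda_{M'}\}$. A union bound over spanning trees shows that the expected number of components of size $k\le k_0$ inside $\Lambda_{M'}$ is at most $e^{k_0^2p_*}t_k$. Diffuseness gives $p_*\to0$. By Lemmas 3 and 4, for large $n$,
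$$T_{\rm fr}\le(1+\eta)^2\sum_i\min\{1,\kappa/\bar d_i\}+\operatorname{tr}\bar R_g+5\eta H.$$

To compare each term with (12), use
$$\min\{1,\kappa/d\}\le\frac{1+\kappa\gamma}{1+\gamma d},\qquad\frac1{1+d}\le\frac\gamma{1+\gamma d},\qquad\operatorname{tr}\bar R_g\le1+\eta\gamma\sum_{k\ge2}\frac1{1+\gamma\bar\lambda_k}.$$
By (2), $nJ_{\rm gl}\ge1/2$ and $nJ_{\rm fr}\le1/2+T_{\rm fr}$. Hence
$$\limsup_{n\to\infty}J_{\rm fr}/J_{\rm gl}\le2(1+\eta)^2(1+\kappa\gamma)+12\eta\gamma+3.$$
Taking $\eta$ small and then $\gamma$ large proves the first claim.

*Lower bounds.* Suppose that, along a sequence of sizes, there are vertex sets $B'\subseteq B$ and numbers $N\to\infty$ such that:

- both sets have $(1+o(1))N$ elements;
- $p_{ij}\le1/N$ within $B$, with equality for distinct $i,j\in B'$;
- $p_{ij}=0$ between $B$ and its complement;
- $\sum_{i\notin B}(1+\bar d_i)^{-1}=o(N)$.

For the frozen rule, use (4) with $Z=\sum_S\mathbf 1_S\mathbf 1_S^T/(2|S|-1)$, summed over the components. Since $\mathcal LZ=0$, this gives $T_{\rm fr}\ge\mathbb E\sum_S|S|/(2|S|-1)$. For fixed $k$, the expected number of tree components of size $k$ in $B'$ is at least
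$$\binom{|B'|}kk^{k-2}N^{1-k}(1-1/N)^{k|B|}=(1+o(1))\,N\,\frac{k^{k-2}e^{-k}}{k!}.$$
Thus $T_{\rm fr}\ge(\kappa-o(1))N$.

For the local rule, take $Z$ diagonal, with entries $\iota_i$ on $B$ and zero elsewhere. Again $\mathcal LZ=0$, and (18) gives
$$\langle I,Z\rangle=\sum_{i\in B}q_i,\qquad\langle Z,\mathcal A_{\rm loc}Z\rangle=\sum_{i\in B}q_i(1+\bar d_i).$$
On $B$, we have $q_i\ge e^{-1}-o(1)$ and $\bar d_i\le1+o(1)$. So (4) yields $T_{\rm loc}\ge(\frac1{2e}-o(1))N$.

For the global rule, $\operatorname{tr}P_{\rm gl}=\langle I,\bar{\mathcal B}^{-1}I\rangle$ splits over $B$ and its complement. The complement contributes $o(N)$, by (15) and (11). On $B$, independence of the edges and boundedness of the expected degrees give
$$\mathbb E\mathcal L^2\preceq\bar{\mathcal L}^2+4\bar{\mathcal L}\preceq C\bar{\mathcal L}.$$
Using $1-e^{-x}\ge x-x^2/2$, we get $\bar{\mathcal B}\succeq1+(1-o(1))\gamma\bar{\mathcal L}$ on this block. The block of $\bar L$ on $B$ has at least $|B'|-1$ eigenvalues that are at least $|B'|/N$. Hence
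$$nJ_{\rm gl}\le\operatorname{tr}P_{\rm gl}\le(1+o(1))\frac N{1+2\gamma}.$$
Together with (2), these estimates prove (19) under the four conditions.

The conditions hold for $W_n\equiv1/n$, with $B=B'$ the whole vertex set. To obtain one graphon, let $I_m=(1/(m+1)!,1/m!]$ for $m\ge1$. Choose a Lipschitz function $\phi_m:[0,1]\to[0,1]$ that is positive exactly in the interior of $I_m$, and equals 1 on a subinterval of relative length $m/(m+1)$. Set
$$W(x,y)=\sum_{m\ge1}\frac{\phi_m(x)\phi_m(y)}{N_m},\qquad N_m=n_m|I_m|.$$
Choose the integers $n_m$ recursively, so that $N_m$ exceeds both $m$ and the Lipschitz constant of $\phi_m$. We also require that, at size $n_m$, the agents in $I_1,\dots,I_{m-1}$ contribute at most $N_m/m$ to $H$. This is possible because their contribution is $o(n)$: their expected degrees grow linearly in $n$ outside any neighborhood of the endpoints.

The summands have disjoint interiors of supports and are uniformly Lipschitz, so $W$ is a Lipschitz graphon. At size $n_m$, the later intervals contain at most $N_m/m$ agents. The four conditions therefore hold with $B$ the set of agents in $I_m$ and $B'$ those where $\phi_m=1$. ∎

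By Theorems 1 and 4, the largest value of $\limsup_nJ/J_{\rm gl}$ over all rules and all piecewise Lipschitz graphons is $(2\kappa+o(1))\gamma$ as $\gamma\to\infty$.

The proof explains why criticality is the worst case. For given expected degrees, the bound on small components is largest when agents connect to others of equal expected degree. At expected degree $d$, global resampling gives a disagreement of about $1/(2\gamma d)$. The ratio then depends on $d$ through powers of $de^{-d}$, which is maximal at $d=1$.

## V. Conclusions and future work

For systems of fixed size with periodic replacements, we showed that independent resampling is the best resampling rule and that a frozen graph is the worst rule. They differ by a factor of at most $1+4\gamma$. For piecewise Lipschitz graphons, we determined when the difference survives in large systems, and we found its sharp growth with the lifetime.

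Several questions remain open. The constant $2\kappa$ is proved optimal for diffuse sequences, with $n\to\infty$ taken first. Over all graphons and sizes, our results only place the optimal constant between $2\kappa$ and 4. For the local rule on diffuse sequences, they place it between $1/e$ and $2\kappa$. Finally, with separate arrivals and departures, the normalization of the disagreement varies with the size. Identity (2) then no longer applies, and it would be interesting to know whether the ordering persists.
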